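# EXACT STRONG UNIFORM RATES FOR ESTIMATORS OF CONDITIONAL FUNCTIONALS WITHOUT ENTROPY CONDITIONS

Claude

*Autonomous unpublished manuscript*

Kernel estimators of an arbitrary family of linear functionals of a conditional distribution are considered, for independent observations. Under moment, bandwidth and Hölder conditions like those of Härdle, Janssen and Serfling, we give a necessary and sufficient condition on the family for their almost sure uniform rate. For Lipschitz kernels, Hölder conditional variances and a slightly narrower range of regular, polynomially decreasing bandwidths, we then determine the maximal stochastic error over a cube to second order. About a deterministic centering, it has a Gumbel limit and exact almost sure upper and lower limits. This holds for every family whose normalized local Rademacher averages are $o((\log n)^{1/2})$, Donsker or not, and $o$ cannot be replaced by $O$. A slightly stronger bound on these averages yields an integral test.

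*AMS subject classifications.* Primary 62G05; secondary 60F15, 60G70.

*Key words and phrases.* Conditional functionals, kernel estimators, law of the logarithm, upper and lower classes, non-Donsker families.

## 1. Introduction, formulation and examples

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d., where $X$ has a density $f_0$ on $\mathbb R^p$ and $Y$ takes values in any measurable space. Given real functions $\{\beta_t,\ t\in I\}$ and a set $J\subset\mathbb R^p$, the quantities to be estimated are

$$r_t(x)=E\{\beta_t(Y)\mid X=x\},\qquad t\in I,\ x\in J. \tag{1.1}$$

The estimators are $r_{tn}=d_{tn}/f_n$ (zero if $f_n=0$), where

$$d_{tn}(x,h)=\frac1{nh^p}\sum_{i=1}^n\beta_t(Y_i)K\Big(\frac{x-X_i}{h}\Big) \tag{1.2}$$

and $f_n$ is (1.2) with $\beta_t\equiv1$. The argument $h$ is omitted when it equals a given bandwidth $h_n$. We write $\|\cdot\|$ for the supremum of absolute values over $t\in I$, and put

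$$m_n=nh_n^p,\qquad L_n=\log h_n^{-p},\qquad \Delta_n=m_n/\log n .$$

Härdle, Janssen and Serfling (1988), hereafter HJS, treated $p=1$ and linear combinations of families that are monotone in a real parameter. Under Hölder conditions of order $\alpha$ they proved

$$\sup_{x\in J}\|r_n(x)-r(x)\|=O(a_n)\quad\text{a.s.},\qquad a_n=\max\{\Delta_n^{-1/2},h_n^\alpha\}. \tag{1.3}$$

Later work has enlarged the family and identified the constant. Let $D_n$ be the supremum in (1.3) with $r_t$ replaced by $Ed_{tn}/Ef_n$. For Vapnik–Červonenkis (VC) families, Einmahl and Mason (2000) obtained

$$D_n=(\sigma+o(1))(2L_n/m_n)^{1/2}\quad\text{a.s.}, \tag{1.4}$$

with an explicit $\sigma$. Einmahl and Mason (2005) made the rate uniform in the bandwidth for families with polynomial covering numbers, and Varron and Van Keilegom (2011) did the same for (1.4). Escanciano, Jacho-Chávez and Lewbel (2014) gave rates in probability under bracketing conditions. Finer results rest on Gaussian approximation: see Bickel and Rosenblatt (1973) and Johnston (1982) for Gumbel limits with a single function, and Chernozhukov, Chetverikov and Kato (2014) for families of VC type.

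We address two questions that these results leave open: for which families does (1.3) hold, and how large is the remainder in (1.4)?

Theorem 2.2 answers the first. Under conditions like those of HJS, but with no structure imposed on the family, (1.3) holds if and only if the *pointwise mean* errors $E\|d_n(x)-Ed_n(x)\|$ are $O(a_n)$, uniformly in $x$.

Theorem 2.3, the main result, answers the second. It requires a Lipschitz kernel, Hölder conditional variances, a cube $J$ and regular polynomial bandwidths, and it covers every family whose local Rademacher averages satisfy (A.7) below. It gives

$$D_n=\mu_n+\frac{\sigma\,\xi_n}{(2m_nL_n)^{1/2}}, \tag{1.5}$$

where $\mu_n\sim\sigma(2L_n/m_n)^{1/2}$ is a quantile of $D_n$, $\xi_n$ has a Gumbel limit, and

$$\limsup_{n\to\infty}\frac{\xi_n}{\log\log n}=2,\qquad \liminf_{n\to\infty}\frac{\xi_n}{\log\log\log n}=-1\qquad\text{a.s.} \tag{1.6}$$

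Thus the random part of the error is smaller than the stochastic rate in (1.3) by the factor $\log\log n/\log n$, and the constants in (1.6) do not depend on the family. The closest results of this kind known to us are those of Révész (1982) and Ortega and Wschebor (1984) on increments of the Wiener process.

The following examples are taken up in Section 3.

EXAMPLE 1. *Regression with responses in a Hilbert space.* Here $\beta_t(y)=\langle t,y\rangle$, $|t|\le1$. Scalar regression, functional responses and kernel mean embeddings are special cases.

EXAMPLE 2. *The conditional df.* Here $\beta_t(y)=1\{y\le t\}$, $t\in\mathbb R^q$.

EXAMPLE 3. *Wasserstein distance.* Here $\beta_t$ runs through the 1-Lipschitz functions on $[0,1]^q$. Errors averaged over $x$ have been studied by Dombry, Modeste and Pic (2023) and Bénézet, Cheng and Jaimungal (2024).

EXAMPLE 4. *A scale of non-Donsker families.* This crosses the thresholds of both theorems and shows that (A.7) is sharp.

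The proof of Theorem 2.2 is a short concentration argument. Its form follows the principle, familiar from Ledoux and Talagrand (1991), of reducing almost sure statements to statements in mean. For Theorem 2.3 a Gaussian limit process need not exist, and we use none. We show directly that the overshoot of a Poisson supremum over a high level is nearly exponential (Lemma 2.2, proved in Section 4). We then show that exceedances at different sample sizes decorrelate (Section 5).

## 2. General results on strong uniform rates

To avoid questions of measurability we take $I$ countable. Since only suprema over $t$ occur, this covers families that are separable in the usual sense. Let $B\ge1$ be a measurable function with $|\beta_t|\le B$ for all $t$. Fix $0<h_0\le1$, and let $J'$ be the set of points within distance $3h_0$ of $J$ in the maximum norm. The letters $c,C$ denote positive constants that may change from line to line.

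Let $\Omega_\varepsilon k(u)$ be the oscillation of a function $k$ on the open ball of radius $\varepsilon$ about $u$. With independent random signs $\varsigma_i$, define

$$R(k)=\sup_{Q}\,(k|Q|)^{-1/2}\,E\Big\|\sum_{i=1}^k\varsigma_i\beta_t(Y_i)1\{X_i\in Q\}\Big\|, \tag{2.1}$$

where $Q$ runs through the cubes in $J'$ and $|Q|$ is the volume.

ASSUMPTIONS.

(A.1) $f_0(x)\le M$ and $E\{B^2(Y)\mid X=x\}\le M$ on $J'$.

(A.2) $EB^\lambda(Y)<\infty$ for some $2<\lambda\le\infty$. For $\lambda=\infty$ this means that $B$ is bounded.

(A.3) $K$ is bounded, vanishes off $[-1,1]^p$ and has integral 1. For some $\alpha_0>0$, $\int\Omega_\varepsilon K\le M\varepsilon^{\alpha_0}$ for $\varepsilon\le1$.

(A.4) $\inf_{J'}f_0>0$, and $f_0$ and $r_t$ are Hölder of order $\alpha\in(0,1]$ on $J'$, uniformly in $t$.

(A.5) $J$ is a compact cube and $K$ is Lipschitz. The variances $v_t(x)=\operatorname{Var}\{\beta_t(Y)\mid X=x\}$ are Hölder of order $\alpha$ on $J'$, uniformly in $t$. A positive weight $\omega$, Hölder of order $\alpha$ on $J$, is given, and

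$$\sigma^2=\int K^2\cdot\sup_{t\in I,\,x\in J}\frac{\omega^2(x)v_t(x)}{f_0(x)}>0 .$$

(A.6) $h_n$ is nonincreasing, $m_n$ is nondecreasing, $h_n=O(n^{-c})$ for some $c>0$, and $h_n^p(n/\log n)^{1-2/\lambda}/(\log n)^2\to\infty$.

(A.7) $R(k)=o((\log k)^{1/2})$ as $k\to\infty$.

REMARKS 2.1. (i) Conditions (A.1), (A.2) and (A.4) correspond to those of HJS, imposed on a neighborhood of $J$. Condition (A.3) admits their step kernels and their smooth kernels.

(ii) Under (A.1), $R$ is bounded if the family has a finite uniform entropy integral relative to $B$ [van der Vaart and Wellner (1996), Theorem 2.14.1]. This includes VC families and those of HJS.

Put $e_n(x,h)=E\|d_n(x,h)-Ed_n(x,h)\|$.

THEOREM 2.1. *Assume* (A.1)–(A.3) *and let $c>0$. There is a constant $C$ such that a.s., for all large $n$,*

$$\Big|\,\|d_n(x,h)-Ed_n(x,h)\|-e_n(x,h)\Big|\le C\Big(\frac{\log n}{nh^p}\Big)^{1/2} \tag{2.2}$$

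*for all $x\in J$ and all $h\le h_0$ with $h^p\ge c(\log n/n)^{1-2/\lambda}$.*

We use Freedman's (1975) inequality. If a martingale starts at 0, has increments bounded by $b$, and has conditional variances summing to at most $v$, then its maximum modulus exceeds $y$ with probability at most

$$2\exp\{-y^2/(2v+2by)\}. \tag{2.3}$$

We also use symmetrization, the contraction principle and Kahane's inequality [Ledoux and Talagrand (1991), Lemma 6.3 and Theorems 4.4, 4.12 and 4.7].

Put $b_n=(n/\log n)^{1/\lambda}$, or $b_n=\sup B$ if $\lambda=\infty$. For a function $k$ on $\mathbb R^p$, let $S_j(x,h)$ be the centered sum of the first $j$ of the vectors

$$\big(\beta_t(Y_i)1\{B(Y_i)\le b_n\}\,k((x-X_i)/h)\big)_{t\in I}.$$

LEMMA 2.1. *Assume* (A.1). *Let $k$ vanish off $[-1,1]^p$, with $|k|\le C$ and $\int\Omega_\varepsilon k\le Cn\varepsilon^{\alpha_0}$ for $\varepsilon\le1$. With probability $1-O(n^{-10})$, for all $j\le2n$, $x\in J$ and $1/n\le h\le h_0$,*

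$$\big|\,\|S_j(x,h)\|-E\|S_j(x,h)\|\,\big|\le C\{(jh^p\log n)^{1/2}+b_n\log n\}. \tag{2.4}$$

PROOF. Fix $(j,x,h)$ and let $G_i$ be the norm of the $i$th vector. Then $G_i\le Cb_n$ and $EG_i^2\le Ch^p$. As observed by Yurinskii (1974), the Doob martingale of $\|S_j\|$ has increments bounded by $G_i+EG_i$. By (2.3), the bound (2.4) holds with the required probability on any set of triples whose size is polynomial in $n$.

Divide $\mathbb R^p$ into unit cubes. Call a cube light if the concentric cube of side 3 contains $X$ with probability less than $n^{-12}$. With probability $1-O(n^{-10})$, none of these enlarged light cubes contains two of $X_1,\dots,X_{2n}$. Then (2.4) holds trivially for $x$ in a light cube.

There are $O(n^{12})$ other cubes. Over them, take a net of pairs $(x',h')\in J\times[1/n,h_0]$ with mesh $n^{-A}$ and polynomial size. If $(x,h)$ is within $n^{-A}$ of $(x',h')$, then

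$$|k((x-z)/h)-k((x'-z)/h')|\le\Omega_\varepsilon k((x'-z)/h'),\qquad\varepsilon=5n^{1-A}.$$

At $z=X$ the right side is bounded and has mean at most $1/n$, if $A$ is large. By Chernoff's bound, its sum over $2n$ observations is at most $C\log n$ at every net point, with probability $1-O(n^{-10})$. Passing to the net therefore changes $\|S_j\|$ and its mean by at most $Cb_n\log n$. □

PROOF OF THEOREM 2.1. For $\lambda<\infty$ we truncate as in HJS. By the strong law,

$$\sum_{i\le n}B(Y_i)1\{B(Y_i)>b_n\}\le b_n^{1-\lambda}\sum_{i\le n}B^\lambda(Y_i)\le Cb_n\log n \tag{2.5}$$

a.s. for large $n$, and the same bound holds for the mean. In the stated range of $h$ we have $b_n\log n\le C(nh^p\log n)^{1/2}$. Now apply Lemma 2.1 and the Borel–Cantelli lemma. □

THEOREM 2.2. *Assume* (A.1)–(A.4). *Let $h_n\to0$, $\Delta_n\to\infty$ and $h_n^p\ge c(\log n/n)^{1-2/\lambda}$, and put $\bar e_n=\sup_{x\in J}e_n(x,h_n)$. Then a.s., for all large $n$,*

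$$C^{-1}\bar e_n-Ca_n\le\sup_{x\in J}\|r_n(x)-r(x)\|\le C(\bar e_n+a_n). \tag{2.6}$$

*Hence* (1.3) *holds if $\bar e_n=O(a_n)$, and otherwise it fails with probability 1. The condition $R(k)=O((\log k)^{1/2})$ is sufficient.*

PROOF. For the single function $\beta\equiv1$ we have $e_n\le Cm_n^{-1/2}$. So Theorem 2.1 and (A.4) give $\sup_J|f_n-f_0|=O(a_n)$ a.s., and $f_n$ is eventually bounded away from 0 and $\infty$ on $J$. In the identity

$$f_n(r_{tn}-r_t)=(d_{tn}-Ed_{tn})+(Ed_{tn}-r_tf_0)-r_t(f_n-f_0),$$

the last two terms are uniformly $O(a_n)$. Theorem 2.1 now gives (2.6). Finally, $\bar e_n\le CR(n)m_n^{-1/2}$ by symmetrization and contraction. □

We turn to the main result. Put $\bar r_{tn}=Ed_{tn}/Ef_n$ and

$$D_n=\sup_{x\in J}\omega(x)\|r_n(x)-\bar r_n(x)\|,\qquad\mu_n=\inf\{y:P(D_n\le y)\ge e^{-1}\},$$

and define $\xi_n$ by (1.5). The introduction described the case $\omega\equiv1$.

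THEOREM 2.3. *Assume* (A.1)–(A.7).

(i) *$\mu_n\sim\sigma(2L_n/m_n)^{1/2}$, and $P(\xi_n\le s)\to\exp(-e^{-s})$ for every $s$.*

(ii) *The relations* (1.6) *hold.*

(iii) *Suppose further that*

$$R(k)=O((\log k)^\gamma)\quad\text{for some }0\le\gamma<1/2. \tag{2.7}$$

*Then $\mu_n=\sigma(2L_n/m_n)^{1/2}+O((\log n)^\gamma m_n^{-1/2})$. For every nondecreasing sequence $s_n$,*

$$P(\xi_n>s_n\text{ i.o.})=0\text{ or }1\quad\text{according as}\quad\sum_n\frac{\log n}{n}e^{-s_n}<\infty\text{ or }=\infty. \tag{2.8}$$

*Moreover,*

$$\liminf_{n\to\infty}(\xi_n+\log\log\log n)=-\log2\quad\text{a.s.} \tag{2.9}$$

REMARKS 2.2. (i) Since $\bar r_{tn}-r_t=O(h_n^\alpha)$ uniformly, the total error $\sup_J\omega\|r_n-r\|$ equals $D_n+O(h_n^\alpha)$. If $nh_n^{p+2\alpha}\log n\to0$, the theorem holds for the total error itself.

(ii) We do not obtain $\mu_n$ in closed form. Whenever the limit in part (i) is known with an explicit centering, that centering differs from $\mu_n$ by $o((m_nL_n)^{-1/2})$. It may then be used in (1.6), (2.8) and (2.9).

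(iii) The lower bound on $h_n^p$ in (A.6) exceeds that of HJS by a factor slightly larger than $(\log n)^2$. For VC families, the first-order law (1.4) is known for more general kernels and bandwidths than those of Theorem 2.3.

The proof, given in Section 5, rests on the following result, which involves no entropy.

LEMMA 2.2. *There is a function $\varphi$, with $\varphi(\varepsilon)\to0$ as $\varepsilon\to0$, having the following property for all small $\varepsilon$. Let $\eta$ be a Poisson process with finite intensity $\nu$. Let $\mathcal G$ be a countable class of functions with $\nu(g^2)\le1$ and $|g|\le b$, such that $E\sup_{\mathcal G}|(\eta-\nu)(g)|\le w$. Put $Z=\sup_{\mathcal G}(\eta-\nu)(g)$. If $u>0$,*

$$\max\{w/u,\ bu,\ 1/u\}\le\varepsilon\quad\text{and}\quad P(Z>u)>e^{-(1+\varepsilon)u^2/2}, \tag{2.10}$$

*then*

$$\Big|\frac{e^sP(Z>u+s/u)}{P(Z>u)}-1\Big|\le\varphi(\varepsilon)\qquad\text{for }|s|\le\varepsilon^{-1/4}. \tag{2.11}$$

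## 3. Rates in the examples

Throughout this section, $f_0$, $K$, $J$ and $h_n$ satisfy the conditions of the theorem being applied, and $\omega\equiv1$.

**3.1. Responses in a Hilbert space.** Let $Y$ take values in a separable Hilbert space, and let $I$ be dense in the unit ball. Assume (A.1) and (A.2) for $B=1+|Y|$. Suppose that the conditional mean is Hölder in norm and that the conditional covariance operator is nonzero on $J$ and Hölder in operator norm, with largest eigenvalue $v(x)$.

Orthogonality of the summands in (2.1) gives $R(k)\le M$. So all of Theorem 2.3 holds, with $\gamma=0$ and $\sigma^2=\int K^2\cdot\sup_J(v/f_0)$. No decay of the eigenvalues is needed beyond what (A.1) implies.

**3.2. The conditional df.** Let $F(t\mid x)$, $t\in\mathbb R^q$, be continuous in $t$ and Hölder of order $\alpha$ in $x$, uniformly in $t$. The family is VC, $\lambda=\infty$ and $\sup_tv_t(x)=1/4$. So all of Theorem 2.3 holds with $\gamma=0$. In particular, the estimator $F_n$ satisfies

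$$\sup_{t,\,x\in J}|F_n(t\mid x)-F(t\mid x)|=\Big(\frac{L_n\int K^2}{2m_n\min_Jf_0}\Big)^{1/2}+O(m_n^{-1/2}+h_n^\alpha)\quad\text{a.s.}$$

**3.3. Wasserstein distance.** Let $Y\in[0,1]^q$ and $K\ge0$. Let $\{\beta_t\}$ be uniformly dense in the 1-Lipschitz functions that vanish at 0. Then $\|r_n(x)-r(x)\|$ is the distance $W_1$ between the estimated and the true conditional law. Assume that the latter is Hölder of order $\alpha$ in $x$ for $W_1$.

For any law on $[0,1]^q$, the empirical measure of $k$ points has mean $W_1$ error at most $C(k^{-1}\log 2k)^{1/2}$ if $q=2$, and at most $Ck^{-1/q}$ if $q\ge3$ [Dudley (1969), Bobkov and Ledoux (2021)]. We apply this conditionally on the number of $X_i$ in a cube.

For $q=2$ we get $R(k)=O((\log k)^{1/2})$. Thus (1.3) holds, although the family is not Donsker in general.

For $q\ge3$ we get $\bar e_n=O(m_n^{-1/q})$. If $Y$ has a bounded conditional density at some $x\in J$, the estimate at $x$ has $O(m_n)$ atoms and so has error at least $cm_n^{-1/q}$. When $a_n=o(m_n^{-1/q})$, the a.s. uniform rate is therefore exactly $m_n^{-1/q}$, with no logarithmic factor.

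**3.4. Sharpness of (A.7).** Let $X$ be uniform on a cube containing $J'$. Let $Y=(Y^1,Y^2,\dots)$ be a sequence of independent signs, independent of $X$. For $\gamma>0$ and large $t_0$, put

$$\beta_t(y)=c_ty^t,\qquad c_t=(\log\log t)^\gamma(\log t)^{-1/2},\qquad t=t_0,t_0+1,\dots.$$

Take $\alpha=1$ and $h_n^p=n^{-\theta}$ with $p/(p+2)\le\theta<1$, so that $a_n=\Delta_n^{-1/2}$.

For a sum of $k$ terms, use the sub-Gaussian bound when $\log t\le k$ and the trivial bound when $\log t>k$. This gives $R(k)=O((\log k)^\gamma)$.

In the other direction, with probability tending to 1 a given window contains at most $Cm_n$ observations. Then for some $t\le t_0+4^{Cm_n}$ all their signs $Y_i^t$ are positive, again with probability tending to 1. Hence

$$P\{D_n\ge c(\log n)^\gamma m_n^{-1/2}\}\to1,$$

with $c$ independent of $t_0$. There are three cases.

- For $\gamma<1/2$ all of Theorem 2.3 holds. The family is not Donsker, by the same sign argument applied to the whole sample.
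- For $\gamma=1/2$ the rate (1.3) holds. Theorem 2.3(i) and (1.4) fail for large $t_0$, because $\sigma\to0$ as $t_0\to\infty$.
- For $\gamma>1/2$ the rate (1.3) fails.

## 4. Proof of Lemma 2.2

We need three facts. First, if $\nu(g^2)\le v$ on $\mathcal G$, then

$$\log Ee^{\theta Z}\le\theta w+\tfrac12\theta^2(v+2bw)(1+\theta b),\qquad0\le\theta\le1/b. \tag{4.1}$$

This is Bousquet's (2002) inequality, on passing to the limit from binomial to Poisson sampling. Second, Mecke's formula [Last and Penrose (2018), Theorem 4.1] states that

$$E\int F(\eta,z)\,\eta(dz)=E\int F(\eta+\delta_z,z)\,\nu(dz).$$

Third, for positive $F=F(\eta)$ and $y_z=\log F(\eta+\delta_z)-\log F(\eta)$, Wu's (2000) inequality states that

$$E(F\log F)-EF\log EF\le E\Big[F\int(y_ze^{y_z}-e^{y_z}+1)\,\nu(dz)\Big]. \tag{4.2}$$

The device of combining the last two facts is taken from Bachmann and Peccati (2016).

By monotone convergence we may take $\mathcal G$ finite. Let $g_\eta$ be the first maximizer, and put

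$$S=u(Z-u),\qquad V=\nu(g_\eta^2),\qquad T=\sup_{\mathcal G}|(\eta-\nu)(g_+^2)|.$$

Let $\delta=\varepsilon^{1/4}$ and $\chi_0(s)=1/\cosh(\delta s)$. Call $\chi\in C^2$ admissible if $\chi_0/2\le\chi\le3\chi_0/2$ and $|\chi'|,|\chi''|\le2\chi_0$. For such $\chi$, let $P_\chi$ have density proportional to $\Psi(Z)=e^S\chi(S)$ with respect to $P$, and let $H$ be its relative entropy. Put $\kappa=(\chi'/\chi)(S)$. Then $|\kappa|\le4$, $|\Psi'|\le Cu\Psi$ and $|\Psi''|\le Cu^2\Psi$.

*Step 1. Estimates under $P_\chi$.* Since $\Psi(Z)\ge1/2$ when $Z>u$, condition (2.10) gives

$$dP_\chi/dP\le3\exp\{uZ-(1-\varepsilon)u^2/2\}. \tag{4.3}$$

By (4.1), $\log Ee^{\theta Z}\le\theta^2v/2+C\varepsilon u^2$ for $0\le\theta\le2u$ and $v\le1$. Hence

$$E_\chi e^{\theta(Z-u)}\le3e^{\theta^2/2+C\varepsilon u^2},\qquad|\theta|\le u.$$

Taking $\theta=\pm\delta^2u$ and using Jensen's inequality, we get

$$E_\chi|Z-u|\le C\delta^2u. \tag{4.4}$$

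Now apply the same bound to the subclass on which $\nu(g^2)\le1-\delta^2$. With (4.3) it gives $P_\chi(V\le1-\delta^2)\le3\exp(-\delta^2u^2/2+C\varepsilon u^2)\le\delta^2$. Thus

$$E_\chi(1-V)\le2\delta^2. \tag{4.5}$$

The variational inequality $E_\chi F\le H+\log Ee^F$ with $F=uZ$, together with (4.3) and (4.4), yields

$$(1-C\delta^2)u^2/2\le H\le Cu^2. \tag{4.6}$$

The functions $\pm g_+^2/b$ are bounded by $b$ and have squared $L^2(\nu)$ norm at most 1. Also $ET/b\le Cw$ by symmetrization and contraction. (Here one uses that a randomly signed Poisson process is the difference of two independent ones of half the intensity.) So $\log Ee^{uT/b}\le Cu^2$ by (4.1), and the variational inequality gives

$$E_\chi T\le Cbu\le C\varepsilon. \tag{4.7}$$

*Step 2. An upper bound for $E_\chi\kappa$.* The difference $D_z=Z(\eta+\delta_z)-Z(\eta)$ satisfies

$$g_\eta(z)\le D_z\le g_{\eta+\delta_z}(z). \tag{4.8}$$

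The map $y\mapsto y\Psi(Z+y)$ is increasing on $[-b,b]$, because $bu\le\varepsilon$. Mecke's formula and (4.8) therefore give

$$E[\Psi(Z)\eta(g_\eta)]\ge E\int D_z\Psi(Z+D_z)\,\nu(dz)\ge E\int g_\eta(z)\Psi(Z+g_\eta(z))\,\nu(dz).$$

Subtracting $E[\Psi(Z)\nu(g_\eta)]$ and applying Taylor's formula, we find

$$E[Z\Psi(Z)]\ge E[V\Psi'(Z)]-Cbu^2E\Psi(Z).$$

That is, $E_\chi Z/u\ge E_\chi[V(1+\kappa)]-C\varepsilon$. By (4.4) and (4.5),

$$E_\chi\kappa\le C\delta^2. \tag{4.9}$$

*Step 3. A lower bound.* Apply (4.2) to $F=\Psi(Z)$. Here $y_z=uD_z(1+\kappa+O(\varepsilon))$, and $ye^y-e^y+1\le y^2e^{|y|}/2$. Define $\Gamma$ by $\Gamma(Z)=\Psi(Z)\{(1+\kappa)^2+C\varepsilon\}$. When $Z$ moves by at most $b$, both $\log\Psi$ and $\kappa$ change by $O(\varepsilon)$. So the integrand in (4.2), including the factor $F$, is at most

$$\tfrac12u^2D_z^2\min\{\Gamma(Z),\Gamma(Z+D_z)\}.$$

Where $D_z<0$, use $\Gamma(Z)$ and the left inequality in (4.8). Where $D_z>0$, use $\Gamma(Z+D_z)$, the right inequality and Mecke's formula. The result is

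$$H\,E\Psi(Z)\le\tfrac12u^2E\big[\Gamma(Z)\{\nu((g_\eta)_-^2)+\eta((g_\eta)_+^2)\}\big]\le\tfrac12u^2E[\Gamma(Z)(1+T)].$$

By (4.6) and (4.7), $E_\chi(1+\kappa)^2\ge1-C\delta^2$. For $\chi=\chi_0$ we have $|\kappa|\le\delta$, so

$$E_{\chi_0}\kappa\ge-C\delta^2. \tag{4.10}$$

*Step 4. Conclusion.* Put $\ell(\phi)=E[e^S\phi(S)]$, so that $E_\chi\kappa=\ell(\chi')/\ell(\chi)$. If $|\phi|,|\phi'|,|\phi''|\le A\chi_0$, then both functions $\chi_0\pm\phi/(2A)$ are admissible. Applying (4.9) to them and subtracting (4.10), we obtain

$$|\ell(\phi')|\le CA\delta^2\ell(\chi_0). \tag{4.11}$$

Fix $\theta\in(0,1)$. Let $\Theta$ be independent of $\eta$, with a smooth density supported in $[0,\theta]$ or in $[-\theta,0]$. Let $\rho$ be the density of $\Theta$ plus an independent standard exponential variable, and let $\rho_0=\chi_0/\int\chi_0$. For $|s|\le1/\delta$, put

$$\phi(y)=\int_{-\infty}^y\{\rho(z-s)-\rho_0(z)\}\,dz .$$

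Both densities have mass 1, and $\rho(z),|\rho'(z)|\le C_\theta e^{-|z|}$. Hence (4.11) applies, with $A$ depending only on $\theta$. Since $\int\chi_0=\pi/\delta$, it gives

$$E\big[e^{s+\Theta}1\{S>s+\Theta\}\big]=\ell(\rho(\cdot-s))=(1+O_\theta(\delta))\,\ell(\rho_0).$$

The two choices of $\Theta$ place $e^sP(S>s)/\ell(\rho_0)$ between $e^{-\theta}(1-C_\theta\delta)$ and $e^\theta(1+C_\theta\delta)$. Comparing with $s=0$ and letting first $\varepsilon$ and then $\theta$ tend to 0, we get (2.11). □

## 5. Proof of Theorem 2.3

We often drop the index $n$ from $h,m,L,b$ and from

$$\tau_n=\sigma(m_n/2L_n)^{1/2}.$$

By (A.6), $L\asymp\log n$ and $b\log n=o(\tau)$. Also $\tau_l/\tau_n=1+O(1/L)$ when $l/n=1+O(1/L)$. The phrase "with high probability" means outside an event of probability $O(n^{-5})$, and the $o$-terms in such statements are deterministic.

**5.1. Passage to a Poisson sample.** Let $N(\cdot)$ be a unit rate Poisson process, independent of the data. Let $\eta_j$ be the counting measure of the first $N(j)$ observations, and put $\tilde\eta_j(g)=\eta_j(g)-jEg(X,Y)$. Let $\mathcal G_n$ consist of the functions $\pm g_{ntx}$, where

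$$g_{ntx}(z,y)=\frac{\omega(x)}{f_0(x)}K\Big(\frac{x-z}{h_n}\Big)\{\beta_t(y)-r_t(x)\}1\{B(y)\le b_n\}.$$

By continuity, $x$ may be restricted to a countable set. Put $Z_n=\sup_{\mathcal G_n}\tilde\eta_n(g)$, let $q_n$ be its $e^{-1}$-quantile, and set $\zeta_n=(Z_n-q_n)/\tau_n$.

LEMMA 5.1. *Almost surely, $m_nD_n=Z_n+o(\tau_n)$. For bounded $\theta\ge0$, with high probability,*

$$\sup_{\mathcal G_n}|\tilde\eta_j(g)|\le C(jh^p\log n)^{1/2}+o(\tau),\qquad j\le2n, \tag{5.1}$$

$$\sup_{t,x}|\tilde\eta_j(g_{ltx}-g_{l'tx})|\le(C\theta+o(1))\tau,\qquad n\le j,l,l'\le n(1+\theta/L). \tag{5.2}$$

PROOF. Let $W_j(g)$ be the centered sum of $g$ over the first $j$ observations. By (A.7) and contraction, the mean in (2.4) is at most $C(jh^p\log n)^{1/2}$. Lemma 2.1, applied to the family and to the constant 1, therefore gives (5.1) for $W_j$.

With high probability, $|N(j)-j|\le n^{1/2}\log n$ for all $j\le2n$. We have

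$$\tilde\eta_j(g)-W_j(g)=\{W_{N(j)}(g)-W_j(g)\}+(N(j)-j)Eg.$$

The first term is $o(\tau)$, by the bound just proved applied conditionally on $N(\cdot)$. The second is $O(n^{1/2}h^p\log n)=o(\tau)$. So $\tilde\eta_j$ and $W_j$ differ by $o(\tau)$ on $\mathcal G_n$, and (5.1) follows.

It suffices to prove (5.2) for $W_j$ and $l\le l'$. The number of $i\le2n$ with $B(Y_i)>b_n$ has mean $O(\log n)$, and so is $O(\log n)$ with high probability. Changing the truncation level thus costs $O(b\log n)$. Next, $1\le h_l/h_{l'}\le1+\theta/L$ by (A.6). Hence

$$K(u)-K(uh_l/h_{l'})=(\theta+1/L)L^{-1}k(u),$$

where $k$ is bounded and has Lipschitz constant $O(L^2)$. Lemma 2.1 for this $k$ gives (5.2).

Finally,

$$f_n(r_{tn}-\bar r_{tn})=(d_{tn}-Ed_{tn})-\bar r_{tn}(f_n-Ef_n).$$

By Theorem 2.1, both differences on the right are $O(\Delta_n^{-1/2})$ a.s. Replacing $f_n$ by $f_0$ and $\bar r_{tn}$ by $r_t$, and using (2.5), we find

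$$m\,\omega(x)(r_{tn}-\bar r_{tn})(x)=W_n(g_{ntx})+O\{b\log n+h^\alpha(m\log n)^{1/2}\}$$

uniformly. The remainder is $o(\tau)$. □

**5.2. A single sample size.** Cut $J$ into $O(e^L)$ cells by a lattice of cubes of side $h$, and number the cells. The *domain* $Q_i$ of cell $i$ is the concentric cube of side $3h$. Two cells are *adjacent* if their domains meet. The resulting graph has bounded degree.

Let $Z_{ni}$ and $\zeta_{ni}$ be defined like $Z_n$ and $\zeta_n$, with the same $q_n$ and $\tau_n$, but with $x$ restricted to cell $i$. Cells with disjoint domains give independent variables. Let $V_i(s)$ be the indicator that $\zeta_{ni}>s$ and that no earlier adjacent cell has this property. Then $\zeta_n\le s$ if and only if all $V_i(s)$ vanish. Put

$$\pi_i(s)=P(\zeta_{ni}>s),\qquad\Sigma_n(s)=\sum_i\pi_i(s),\qquad\Lambda_n(s)=\sum_iEV_i(s),$$

and $w_n=1+\max_{j\le2n}R(j)=o(L^{1/2})$.

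We use Theorem 1 of Arratia, Goldstein and Gordon (1989). Suppose that each indicator $V_i$ is independent of the collection of those outside a neighborhood $\mathcal N_i\ni i$. Then

$$\big|P(\text{all }V_i=0)-e^{-\sum EV_i}\big|\le\sum_i\sum_{j\in\mathcal N_i}EV_iEV_j+\sum_i\sum_{j\in\mathcal N_i\setminus\{i\}}EV_iV_j. \tag{5.3}$$

LEMMA 5.2. *The following hold uniformly for $|s|,|s'|\le5\log L$.*

(a) *$q_n=\sigma m^{1/2}\{(2L)^{1/2}+O(w_n)\}$, and $\pi_i(s)\le e^{-L/2}$.*

(b) *$\Lambda_n\le\Sigma_n\le C\Lambda_n$, and $P(\zeta_n\le s)=e^{-\Lambda_n(s)}+O(e^{-L/3})$.*

(c) *$\Lambda_n(0)\to1$, and $\Lambda_n(s')\sim e^{s-s'}\Lambda_n(s)$ for bounded $s-s'$. Hence $\Lambda_n(s)=\exp\{-s+o(1+|s|)\}$. Under* (2.7), *$\Lambda_n(s)\sim e^{-s}$.*

(d) *For some constants $\theta_0,c>0$,*

$$\bar\pi_i(s):=E\exp\{-\theta_0(s-\zeta_{ni})_+\}\le C\pi_i(s)+Ce^{-(1+c)L}.$$

PROOF. (a) Without the truncation, (A.4) and (A.5) give

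$$nEg_{ntx}^2=m\Big\{\frac{\omega^2(x)v_t(x)}{f_0(x)}\int K^2+O(h^\alpha)\Big\}. \tag{5.4}$$

Divide $\mathcal G_n$ by $\bar\sigma=\sigma\{m(1+1/L)\}^{1/2}$. The variances are then at most 1, and the functions are uniformly $o(L^{-3/2})$.

We claim that the normalized supremum over one cell has mean $O(w_n)$. Symmetrize and condition on the data. Let $\Xi(x)$ be the vector of signed sums of $\beta_t(Y_j)1\{B(Y_j)\le b\}K((x-X_j)/h)$. Let $\mathcal R$ be the conditional mean norm of the signed sums of $\beta_t(Y_j)1\{X_j\in Q_i\}$. By contraction and Kahane's inequality, $\|\Xi(x)-\Xi(x')\|$ has conditional $L^{2p}$ norm at most $C\mathcal R|x-x'|/h$. Chaining over dyadic grids in the cell bounds the conditional mean of $\sup_x\|\Xi(x)\|$ by

$$C\mathcal R\sum_{l\ge0}2^{l/2}2^{-l}\le C\mathcal R.$$

By (2.1), $E\mathcal R\le Cw_nm^{1/2}$. The same argument applies to the constant function 1, and $\omega/f_0$ and $r_t$ are bounded. This proves the claim.

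Now (4.1) gives $P(Z_{ni}>\bar\sigma u)\le\exp(-u^2/2+Cuw_n)$ for $u\asymp L^{1/2}$. A union bound yields the upper estimate for $q_n$.

For the lower estimate, choose $t$ and $x_0$ that attain the supremum in (A.5) to within $1/L$. Within distance $L^{-1/\alpha}$ of $x_0$ there are at least $ce^LL^{-p/\alpha}$ points of $J$ with disjoint windows. Summed over these windows, truncation reduces (5.4) by at most

$$CnE[B^2(Y)1\{B(Y)>b\}]\le Cnb^{2-\lambda},$$

and by nothing if $\lambda=\infty$. So for at least half of them, $nEg_{ntx}^2\ge\sigma^2m(1-C/L)$.

Let $U$ be one of the corresponding variables $\tilde\eta_n(g_{ntx})$, scaled to have variance 1. Put $u=(2L)^{1/2}-5$ and $\theta=u+2$. The jumps of $U$ are $o(L^{-3/2})$, so $\log Ee^{\theta U}=\theta^2/2+o(1)$. Under the law tilted by $e^{\theta U}$, the variable $U$ has mean $\theta+o(1)$ and variance $1+o(1)$, and so lies in $(u,u+4)$ with probability at least $1/2$. Hence

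$$P(U>u)\ge e^{-(u+4)^2/2}=\exp\{-L+(2L)^{1/2}-1/2\}.$$

By independence, some $U$ exceeds $u$ with probability tending to 1. Therefore

$$q_n/\bar\sigma\ge(2L)^{1/2}-6, \tag{5.5}$$

and (a) follows.

(b), (c) Suppose $\zeta_{ni}>s$ and no cell at graph distance 2 from $i$ exceeds $s$. Then the first cell $j$ exceeding $s$ within distance 1 of $i$ has $V_j=1$. It follows that $\Sigma_n\le C\Lambda_n+Ce^{-L/2}\Sigma_n$, and so $\Lambda_n\le\Sigma_n\le C\Lambda_n$.

For a set $\mathcal U$ of boundedly many cells, let $\pi_{\mathcal U}(s)$ be the probability that one of them exceeds $s$. Apply Lemma 2.2 to the normalized class on $\mathcal U$, with $\varepsilon=(w_n/L^{1/2})^{1/2}\ge L^{-1/4}$, at the level corresponding to $\min(s,s')$. By (a), a unit change in $s$ is a change of $1+O(\varepsilon^2)$ on the scale of that lemma. If the second condition in (2.10) fails, then (5.5) shows that $\pi_{\mathcal U}(s)$ and $\pi_{\mathcal U}(s')$ are at most $\exp(-L-L^{3/4}/2)$. In either case, for $|s-s'|\le\varepsilon^{-1/4}/2$,

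$$\pi_{\mathcal U}(s')=(1+o(1))e^{s-s'}\pi_{\mathcal U}(s)+O(e^{-L-\sqrt L}).$$

Now $EV_i=\pi_{\mathcal U\cup\{i\}}-\pi_{\mathcal U}$, where $\mathcal U$ is the set of earlier cells adjacent to $i$. Summing and using $\Sigma_n\le C\Lambda_n$, we get

$$\Lambda_n(s')=(1+o(1))e^{s-s'}\Lambda_n(s)+O(e^{-\sqrt L}). \tag{5.6}$$

The cells fall into boundedly many classes with pairwise disjoint domains. Hence $e^{-1}\le P(\zeta_n\le0)\le e^{-c\Sigma_n(0)}$, so that $\Sigma_n(0)\le C$. Iterating (5.6) gives $\Sigma_n(s)\le L^6$ for large $n$.

Use (5.3) with neighborhoods of graph radius 3. For distinct adjacent cells $V_iV_j=0$, and for nonadjacent cells $EV_iV_j\le\pi_i\pi_j$. The error in (5.3) is therefore $O(e^{-L/2}\Sigma_n)$, which proves (b).

The definition of $q_n$, with (b) and (5.6), forces $\Lambda_n(0)\to1$. Iterating (5.6) shows that its additive error is negligible, and gives the next two assertions of (c). Under (2.7), $\varepsilon^{-1/4}$ exceeds a positive power of $L$, so a single application of (5.6) suffices.

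(d) Apply Lemma 2.2 with a small fixed $\varepsilon$. If $c_1$ is small enough and $0\le y\le c_1L$, it shows that either $\pi_i(s-y)\le e^{-(1+\varepsilon/2)L}$ or $\pi_i(s-y)\le C_0\pi_i(s-y+1)$. By induction,

$$\pi_i(s-y)\le C_0^{y+1}\{\pi_i(s)+e^{-(1+\varepsilon/2)L}\},\qquad0\le y\le c_1L.$$

Insert this in $\bar\pi_i(s)=\int_0^\infty\theta_0e^{-\theta_0y}\pi_i(s-y)\,dy$, and take $\theta_0>\max(\log C_0,2/c_1)$. □

Thus $\zeta_n$ has the Gumbel limit, whose $e^{-1}$-quantile is 0. Lemma 5.1 then gives $m_n\mu_n=q_n+o(\tau_n)$ and

$$\xi_n-\zeta_n\to0\quad\text{a.s.} \tag{5.7}$$

This proves part (i) of the theorem and the estimate for $\mu_n$ in part (iii).

**5.3. Two sample sizes.** We first record a simple bound. Put $G_i=B1\{B\le b_n\}1_{Q_i}$. For $n'\ge n$, Chernoff's bound and (A.1) give

$$P\{\eta_{n'}(G_i^2)>Cn'h_n^p\}\le e^{-m/b^2}\le e^{-L^2}. \tag{5.8}$$

LEMMA 5.3. *Let $n<n'\le ne^{C\sqrt L}$, $\delta=1-n/n'$ and $|s|,|s'|\le4\log L$. Then*

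$$\sum P(\zeta_{ni}>s,\ \zeta_{n'i'}>s')\le C\{\Lambda_n(s)+\Lambda_{n'}(s')\}e^{-c\delta L},$$

*where the sum is over the pairs of cells whose domains meet.*

PROOF. Put $F=-\theta_0(s-\zeta_{ni})_+$ and $\bar F=E(F\mid\eta_{n'})$. The process $\eta_{n'}$ is the sum of $n'$ i.i.d. increments. For an $n$-element set $A$ of indices, let $F_A$ be $F$ computed from the increments in $A$.

Finner's (1992) inequality states that $E\prod_Af_A^{c_A}\le\prod_A(Ef_A)^{c_A}$. Here $f_A\ge0$ depends only on the independent variables indexed by $A$, and the nonnegative weights satisfy $\sum_{A\ni j}c_A\le1$ for each $j$. Take $f_A=e^{F_A}$ and $c_A=(n'/n)\binom{n'}{n}^{-1}$. Since $E(F_A\mid\eta_{n'})=\bar F$ for every $A$, Jensen's inequality gives

$$E\exp\{\bar F/(1-\delta)\}\le\bar\pi_i(s)^{1/(1-\delta)}.$$

Put $y=\delta L/8$, and recall that $\bar\pi_i(s)\le Ce^{-L/2}$. Markov's inequality yields

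$$P(\bar F\ge-y)\le\{e^y\bar\pi_i(s)\}^{1+\delta}\le C\bar\pi_i(s)e^{-\delta L/4}. \tag{5.9}$$

Given $\eta_{n'}$, each point belongs to $\eta_n$ independently with probability $1-\delta$. Changing the status of a point changes $F$ by at most $CG_i/\tau\le1$, with $G_i$ evaluated at that point. Off the event in (5.8), the conditional variances of the Doob martingale of $F$ therefore sum to at most

$$C\delta(1-\delta)n'h_n^p/\tau^2\le C\delta L.$$

By (2.3), $P(F-\bar F>y\mid\eta_{n'})\le2e^{-c\delta L}$ there.

Now $\zeta_{ni}>s$ implies $F=0$, and $\zeta_{n'i'}$ is a function of $\eta_{n'}$. With (5.9), this shows that

$$P(\zeta_{ni}>s,\ \zeta_{n'i'}>s')\le C\{\bar\pi_i(s)+P(\zeta_{n'i'}>s')\}e^{-c\delta L}+e^{-L^2}.$$

By (A.6), each cell occurs in at most $Cn'/n\le Ce^{c\delta L/2}$ pairs. Summing and using Lemma 5.2 completes the proof. □

LEMMA 5.4. *Let $n\le n'\le n(1+\theta/L)$ with $\theta$ bounded, and let $|s|\le4\log L$. Then*

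$$P\Big(\max_{n\le l\le n'}\zeta_l>s\Big)\le2P(\zeta_{n'}>s-C)+O(n^{-5}). \tag{5.10}$$

*If $\theta=L^{-\varepsilon}$ with $0<\varepsilon<1$ fixed, then*

$$P\Big(\min_{n\le l\le n'}\zeta_l\le s\Big)\le P(\zeta_n\le s+\varepsilon)+O(e^{-L^{\varepsilon/2}}). \tag{5.11}$$

PROOF. By (5.2), we may use a single class of functions for all $l\in[n,n']$, at a cost of $(C\theta+o(1))\tau$. Every $g$ in it satisfies $(n'-n)Eg^2\le C\theta\tau^2$.

We first compare the quantiles. Given $\eta_n$, choose $g$ that attains $Z_n$ to within 1. Its increment up to time $l$ is centered, with variance $O(\theta\tau^2)$. Conversely, given $\eta_l$, choose $g$ that attains $Z_l$ to within 1. The conditional mean of $(\tilde\eta_l-\tilde\eta_n)(g)$ is $(1-n/l)\tilde\eta_l(g)=O_P(\theta\tau)$, and by (5.8) its conditional variance is $O_P(\theta\tau^2)$. Together these give

$$(Z_l-Z_n)/\tau=O_P(\theta^{1/2})+o_P(1).$$

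Since $\zeta_l$ and $\zeta_n$ have the same limit law, $q_l-q_n$ is $O(\tau)$ uniformly in $l$, and is $o(\tau)$ if $\theta\to0$.

For (5.10), use the class $\mathcal G_{n'}$. Stop at the first $l$ at which the supremum exceeds $q_{n'}+(s-C)\tau_{n'}$, and choose a function $g$ responsible for this. By Chebyshev's inequality, its remaining increment is at least $-C\tau$ with conditional probability at least $1/2$.

For (5.11), use the class $\mathcal G_n$. On the event $\zeta_n>s+\varepsilon$, choose $g$ with $\tilde\eta_n(g)>q_n+(s+\varepsilon)\tau$. By the Poisson limit of (2.3), its increments stay above $-\varepsilon\tau/2$ up to time $n'$, except with probability

$$2\exp\{-c/(\theta+b/\tau)\}=O(e^{-L^{\varepsilon/2}}).\qquad\square$$

**5.4. Completion of the proof.** Call $T_j=\{n:e^{j^2}<n\le e^{(j+1)^2}\}$ the $j$th epoch. On $T_j$ we have $L\asymp j^2$, and Lemma 5.3 applies to any two sample sizes.

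For $n\in T_j$, replace $\tilde\eta_n$ by its increment after time $\lfloor e^{(j-1)^2}\rfloor$. By (5.1), this changes $\zeta_n$ by $o(1)$ with high probability. The modified variables are independent across epochs of equal parity.

Consider events $E_k$, all of the form $\{\zeta_{n_k}>s_{n_k}\}$ or all of the form $\{\zeta_{n_k}\le s_{n_k}\}$. Let $N_j$ count those that occur with $n_k\in T_j$. Suppose that

$$\sum_jEN_j=\infty\qquad\text{and}\qquad EN_j^2\le C\{EN_j+(EN_j)^2\}. \tag{5.12}$$

Then $P(N_j>0)\ge c\min(1,EN_j)$, and these probabilities have an infinite sum. Applying the second Borel–Cantelli lemma to the modified variables, we see that a.s. infinitely many $E_k$ occur once their levels are relaxed by any fixed positive amount.

*Upper classes.* Let $n_{k+1}=n_k+\lceil n_k/\log n_k\rceil$, so that $\log n_k\asymp k^{1/2}$. Let $s_n\le3\log\log n$ be nondecreasing. By Lemma 5.2, $P(\zeta_n>s_n+y)\asymp\Lambda_n(s_n)$ for each fixed $y$.

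If $\sum_k\Lambda_{n_{k+1}}(s_{n_k})<\infty$, then (5.10) shows that a.s. $\zeta_n\le s_n-1$ for all large $n$.

Suppose instead that $\sum_k\Lambda_{n_k}(s_{n_k})=\infty$, and put $E_k=\{\zeta_{n_k}>s_{n_k}+2\}$. For $k<l$ in the same epoch, we separate the pairs of cells with disjoint domains from the others. Lemma 5.3 then gives

$$P(E_k\cap E_l)\le CP(E_k)P(E_l)+C\{P(E_k)+P(E_l)\}e^{-c\min(l-k,L)}.$$

An epoch contains $O(L^{3/2})$ of the $n_k$, so (5.12) holds. Hence a.s. $\zeta_n>s_n+1$ infinitely often.

For $s_n=c\log\log n$ with $0<c\le3$, the terms of both series are $k^{-c/2+o(1)}$. With (5.7), this proves the first relation in (1.6).

Under (2.7), both series behave like $\sum_ke^{-s_{n_k}}$, which converges exactly when the series in (2.8) does. A general $s_n$ may be replaced by $\min(s_n,3\log\log n)$. This affects neither the convergence of the series nor, by (1.6), the event in (2.8) outside a null set. Thus (2.8) is proved.

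*Lower classes.* Let $s_n$ be constant on epochs, with $|s_n|\le2\log\log\log n$. On $T_j$ we have $\log\log n=2\log j+o(1)$.

Suppose first that $\Lambda_n(s_n)\ge c\log\log n$ for all large $n$, with $c>2$. Fix a small $\varepsilon<c-2$, and cover $T_j$ by $O(j^{3+2\varepsilon})$ blocks of relative length $L^{-1-\varepsilon}$. By (5.11) and Lemma 5.2(b),

$$P(\zeta_n\le s_n-\varepsilon\text{ for some }n\in T_j)=O(j^{3+2\varepsilon-2c}).$$

This is summable, so $\liminf(\zeta_n-s_n)\ge0$ a.s.

Suppose next that $\Lambda_n(s_n)\le c\log\log n$ for all large $n$, with $c<2$. Fix a small $\varepsilon<2-c$. In $T_j$ choose of the order of $j^{3-2\varepsilon}$ sample sizes $n_k$, with relative spacing at least $L^{-1+\varepsilon}$. The events $E_k=\{\zeta_{n_k}\le s_{n_k}\}$ have probability at least a constant multiple of $j^{-2c}$, so $\sum_jEN_j=\infty$.

For $k\ne l$ in $T_j$, apply (5.3) to the indicators $V_i$ of both sample sizes together. Declare two indicators to be neighbors when they depend on overlapping regions of $\mathbb R^p$. Each has at most $e^{C\sqrt L}$ neighbors. The terms of (5.3) that are bounded by a product of two cell probabilities therefore total $O(e^{-L/3})$. The remaining nonzero terms are those treated in Lemma 5.3, with $\delta L\ge L^\varepsilon/2$. Thus, for large $j$,

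$$P(E_k\cap E_l)=\exp\{-\Lambda_{n_k}(s_{n_k})-\Lambda_{n_l}(s_{n_l})\}+O(e^{-L^{\varepsilon/2}})\le2P(E_k)P(E_l).$$

So (5.12) holds, and $\liminf(\zeta_n-s_n)\le0$ a.s.

Now take $s_n=-(1\pm\varepsilon)\log(2\log j)$ on $T_j$. Lemma 5.2(c) gives $\Lambda_n(s_n)=(\log\log n)^{1\pm\varepsilon+o(1)}$, and the second relation in (1.6) follows from (5.7).

Under (2.7), take $s_n=-\log(2c\log j)$ on $T_j$. Then $\Lambda_n(s_n)\sim c\log\log n$ and $s_n=-\log\log\log n-\log c+o(1)$. Letting $c$ approach 2 from both sides gives (2.9). □
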